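\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newcommand{\LD}{\Lambda_{\mathrm{D}}}
\newcommand{\LR}{\Lambda_{\mathrm{R}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\der}{\mathrm{d}}

\begin{document}
\title{An area--perimeter bound for Dirac quadrilaterals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antunes, Bento and Krej\v{c}i\v{r}\'{\i}k proved a mass-dependent upper bound for the lowest positive eigenvalue of the infinite-mass Dirac operator in rectangles. They conjectured that, once written in terms of area and perimeter, it holds for all quadrilaterals. We prove this for every mass and every quadrilateral, convex or not. In the same generality we prove a second bound, which is strictly smaller for moderate isoperimetric ratios and for large masses. On the way we show that the rectangle maximises the lowest Dirichlet eigenvalue among quadrilaterals of given area and perimeter, and likewise the lowest Robin eigenvalue if the boundary parameter is not too small.
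\end{abstract}

\maketitle

\section{Introduction}

\subsection{Prologue}
The owner of a four-sided field usually knows two numbers, the area and the length of the fence. They do not determine the field, but they do determine a rectangle. How much does this rectangle know about the field? Since the work of P\'olya~\cite{Po} and of Payne and Weinberger~\cite{PW}, area and perimeter have been known to bound the fundamental tone of a simply connected membrane from above. We show that among four-sided membranes the rectangle is the extreme case, and that it also controls the energy of a confined relativistic particle.

\subsection{The problem}
A \emph{quadrilateral} is the interior $Q$ of a simple closed polygon with four sides, not necessarily convex. For a mass $m\geq0$, let $\lambda_1(Q)$ be the lowest positive eigenvalue of
\begin{equation}\label{operator}
H=\begin{bmatrix} m&-i(\partial_1-i\partial_2)\\ -i(\partial_1+i\partial_2)&-m\end{bmatrix}
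\quad\text{in } L^2(Q;\mathbb{C}^2),\qquad
\psi_2=i(n_1+in_2)\psi_1\quad\text{on }\partial Q,
\end{equation}
where $n$ is the outward unit normal. The area $A$ and the perimeter $P$ of $Q$ satisfy $P^2\geq16A$, so they are shared by the rectangle $R$ of sides
\[
a=\tfrac14\big(P+\sqrt{P^2-16A}\,\big),\qquad b=\tfrac14\big(P-\sqrt{P^2-16A}\,\big).
\]
Let $\nu_1(m)\in[\frac\pi2,\pi)$ solve $\nu\cot\nu=-m$, and put
\begin{equation}\label{LD}
\LD=\min\left\{\frac{\nu_1(ma)^2}{a^2}+\frac{\pi^2}{b^2},\ \frac{\pi^2}{a^2}+\frac{\nu_1(mb)^2}{b^2}\right\}.
\end{equation}
Refining a bound of Briet and Krej\v{c}i\v{r}\'{\i}k~\cite{BK}, Antunes, Bento and Krej\v{c}i\v{r}\'{\i}k proved that $\lambda_1(R)^2-m^2\leq\LD$ \cite[Thm.~3.5]{ABK}. Their trial function, suggested by Le Treust, vanishes on two sides of $R$. This leaves two questions.
\begin{itemize}
\item[\textbf{(Q1)}] Does $\lambda_1(Q)^2-m^2\leq\LD$ hold for every quadrilateral?
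\item[\textbf{(Q2)}] Is there a bound for all quadrilaterals in which both pairs of sides feel the mass?
\end{itemize}
An affirmative answer to \textbf{(Q1)} was conjectured on numerical grounds in \cite[Conj.~3.17]{ABK}.

The subject has advanced since. The square is now known to minimise $\lambda_1$ among rectangles of given area or perimeter~\cite{KLS}, and a proof of the Faber--Krahn inequality for smooth simply connected domains has been announced~\cite{AQ}. For smooth domains there are upper bounds involving the inradius~\cite{ABLO}, the Dirichlet eigenvalue~\cite{Du}, or the isoperimetric deficit relative to the disk~\cite{DMS}. None of them answers \textbf{(Q1)}, which asks for a function of $A$ and $P$ that becomes exact for \emph{every} rectangle as $m\to\infty$.

\subsection{The results}
We answer both questions affirmatively. Let $\mu(\Omega,\alpha)$ be the lowest eigenvalue of the Laplacian in $\Omega$ with the Robin condition $\partial_nu+\alpha u=0$. For a rectangle it is given by separation of variables. Let $\LR$ be the unique positive solution of
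\begin{equation}\label{LR}
\LR=\mu\big(R,\,m+\sqrt{m^2+\LR}\,\big).
\end{equation}
Our main result, Theorem~\ref{Thm.Dirac}, states that
\[
\lambda_1(Q)^2-m^2\leq\min\{\LD,\LR\}
\qquad\text{for every quadrilateral $Q$ and every } m\geq0 .
\]
One has $\LR<\LD$ for all masses if $a\leq4b$, and for any fixed $a,b$ once $m$ is large. For the unit square and $m=0$, the bound drops from $\LD\approx12.34$ to $\LR\approx7.30$. For any rectangle, the error as $m\to\infty$ drops from order $m^{-1}$ to $O(m^{-3})$. (For the square alone and small masses, \cite[Lem.~4.2]{KLS} gives a still smaller number, $6.96$ at $m=0$.)

Behind $\LR$ stands a sharp non-relativistic inequality, Theorem~\ref{Thm.Robin}: $\mu(Q,\alpha)\leq\mu(R,\alpha)$ whenever $\alpha^2\geq\mu(R,\alpha)$, including the Dirichlet limit. The closest earlier result that we know is due to Freitas and Siudeja~\cite{FS}. They bound the Dirichlet eigenvalue of a quadrilateral, with equality for rectangles, by its area and the sum of the squares of its sides.

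Three ideas are borrowed. The passage from spinors to scalar functions originates in~\cite{ABLO} (see also \cite{Du,DMS}), and we use the version of~\cite{KLS}. Functions of the distance to the sides come from \cite{Po,PW}. Piecewise affine transplantation was applied to quadrilaterals in~\cite{LS}. Our main new ingredient is an exact identity, Lemma~\ref{Lem.trans}, by which any quadrilateral behaves like an isosceles trapezoid plus non-negative multiples of two squares.

\subsection{The structure}
Section~\ref{Sec.method} reduces the problem to scalar trial functions and treats the interval. Rectangles, trapezoids and general quadrilaterals follow in Sections~\ref{Sec.rect}, \ref{Sec.trap} and~\ref{Sec.quad}.

\subsection{Epilogue}
The only numerical input is the evaluation of elementary functions at a few points. We do not know whether $\lambda_1(Q)\leq\lambda_1(R)$, nor whether the Robin inequality persists for small $\alpha>0$.

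\section{The method}\label{Sec.method}

\subsection{Preliminaries}
As in~\cite{ABK}, $H$ is the self-adjoint realisation of~\eqref{operator} with domain contained in $H^{1/2}$. For convex $Q$, the domain consists of the $H^1$ spinors obeying the boundary condition. At a vertex of angle $\omega>\pi$ one adds a single spinor, of size $|x|^{\pi/(2\omega)-1/2}$ at distance $|x|$ from the vertex \cite{LO,PV}. Thus the domain is independent of $m$, traces are square-integrable, and integration by parts is valid. The spectrum is discrete and symmetric about zero, so $\lambda_1(Q)=\min\|H\psi\|/\|\psi\|$.

Given parameters $\alpha$ and $\Lambda$, we write
\[
\En_\Omega[u]=\int_\Omega\big(|\nabla u|^2-\Lambda u^2\big)+\alpha\int_{\partial\Omega}u^2
\]
for real $u\in H^1(\Omega)$. The unit of length is at our disposal, provided that $m$, $\alpha$ and $\sqrt\Lambda$ are rescaled as inverse lengths.

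\begin{lemma}\label{Lem.scalar}
Let $\Lambda>0$, $u\neq0$ and $\En_Q[u]\leq0$. Then $\lambda_1(Q)^2-m^2\leq\Lambda$ in either of the following cases:
\begin{itemize}
\item[(i)] $\alpha=m+\sqrt{m^2+\Lambda}$;
\item[(ii)] $\alpha=m$ and $u$ vanishes on three sides of $Q$.
\end{itemize}
\end{lemma}

Part (i) is proved for the square in \cite[Prop.~4.1]{KLS}, and we repeat that argument.

\begin{proof}
(i) Put $E=\alpha-m$, $D_\pm=-i(\partial_1\pm i\partial_2)$ and $q(v,w)=\langle D_+v,D_+w\rangle+\alpha\int_{\partial Q}\bar vw$. For $\psi$ in the domain of $H$, consider the system
\[
D_-\psi_2=u,\qquad D_+\psi_1-\alpha\psi_2=0 .
\]
Integrating by parts, a solution satisfies $q(v,\psi_1)=\alpha\langle v,u\rangle$ for $v=u$ and $v=\psi_1$. For the homogeneous system this makes $\psi_1$ holomorphic with zero trace, so $\psi=0$. The left-hand side is $(H'-\frac\alpha2)\psi$, where $H'$ is the operator~\eqref{operator} with mass $\frac\alpha2$. Hence the system is solvable. Since $u$ is real, $q(u,u)\leq\Lambda\|u\|^2$, and
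\[
\alpha^2\|u\|^4\leq q(u,u)\,q(\psi_1,\psi_1)\leq\alpha\Lambda\|u\|^3\|\psi_1\| .
\]
Thus $\|u\|\leq(E-m)\|\psi_1\|$, and $H\psi=(u+m\psi_1,E\psi_2)$ has norm at most $E\|\psi\|$.

(ii) Let $n$ be the constant normal of the fourth side and $\psi=(u,i(n_1+in_2)u)$. Then $\psi$ lies in the domain, $|\psi|^2=2u^2$, and $|H\psi|^2=2|\nabla u|^2+2m^2u^2+2m\,n\cdot\nabla(u^2)$. It remains to integrate.
\end{proof}

\subsection{The interval}
On $(0,\frac\pi2]$ define the decreasing functions
\[
\phi(\theta)=\int_0^1\cos^2(\theta x)\,\der x=\frac12+\frac{\sin2\theta}{4\theta},
\qquad
\beta(\theta)=\frac{1-\phi(\theta)}{\theta^2}=\int_0^1\frac{\sin^2(\theta x)}{\theta^2}\,\der x .
\]
Redheffer's inequality $\frac{\sin x}{x}\geq\frac{\pi^2-x^2}{\pi^2+x^2}$, see~\cite{Wi}, reads
\begin{equation}\label{Red}
1/\phi(\theta)-1\leq4\theta^2/\pi^2 .
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
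\toprule
$\theta$&$\pi/4$&$\arctan\sqrt2$&$1.08$&$7/6$&$1.22$\\
\midrule
$\theta\tan\theta$&0.7854&1.3510&2.0209&2.7280&3.3340\\
$1/\phi$&1.2220&1.3392&1.4441&1.5268&1.5816\\
$\beta$&0.2945&0.2775&0.2637&0.2535&0.2471\\
\bottomrule
\end{tabular}
\medskip
\caption{Rounded values used below.}\label{Tab}
\end{table}

Fix $\alpha>0$, and let $K(X)$ be the lowest Robin eigenvalue of an interval of half-length $1/X$. Then
\[
K(X)=\theta^2X^2=\alpha^2\cot^2\theta,\qquad\text{where}\quad\theta\tan\theta=\alpha/X,\quad 0<\theta<\tfrac\pi2 .
\]
We call $\theta$ the \emph{angle} of $X$. Since $\der\log\theta/\der\log(\theta\tan\theta)=1-1/(2\phi)$,
\begin{equation}\label{Kder}
K'(X)=\frac{K}{X\phi}=\frac\alpha\Psi,\qquad
\partial_\alpha K=\Big(2-\frac1\phi\Big)\frac K\alpha,\qquad
\text{where}\quad\Psi=\frac{\phi\tan\theta}{\theta}.
\end{equation}
Given $\xi\geq1$, we denote by $\theta_1\leq\theta_2$ the angles of $1$ and $1/\xi$, and put
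\[
\phi_j=\phi(\theta_j),\qquad\beta_j=\beta(\theta_j),\qquad
\varrho=\frac{K'(1)}{K'(1/\xi)},\qquad\tau=1+\frac1\xi,\qquad
\omega(\xi)=\frac{0.124\,\xi+0.091}{\xi+1}.
\]

\begin{lemma}\label{Lem.1D}
The function $K$ is increasing and convex. If $K(1)+K(1/\xi)\leq\alpha^2$, then $\theta_1\geq\frac\pi4$ and
\begin{equation}\label{rho}
\alpha\xi=\theta_2\tan\theta_2\geq\frac{\xi+1}2\,\sqrt2\arctan\sqrt2,
\qquad
1-\frac1\varrho\geq\omega(\xi)\Big(1-\frac1\xi\Big)\frac{\theta_2^2}{\phi_2}.
\end{equation}
\end{lemma}

In particular $\theta_2\geq\arctan\sqrt2$, and Table~\ref{Tab} gives
\begin{equation}\label{numbers}
\begin{aligned}
\xi\geq2&\ \Rightarrow\ \theta_2\geq1.08,&\qquad
\theta_2\geq\tfrac76,\ \xi\geq2&\ \Rightarrow\ \varrho\geq1.1,\\
\theta_2\leq\tfrac76&\ \Rightarrow\ \xi\leq3.04,&
\theta_2\geq\tfrac76,\ \xi\geq2.8&\ \Rightarrow\ \varrho\geq1.18 .
\end{aligned}
\end{equation}

\begin{proof}
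Write $t=\theta\tan\theta$ and $v=\theta^2$. Then $\Psi=1+t\,e(\theta)$, where
\[
e(\theta)=\frac{1-\theta\cot\theta}{\theta^2}-\beta(\theta)=\frac{4v}{45}-\frac{4v^2}{945}+\dots
\]
The remainder and its derivative are non-negative. Indeed, the cotangent contributes positive terms, and $-\beta$ contributes an alternating series with decreasing terms, the first of them positive. By~\eqref{Red},
\[
\frac{\der\Psi}{\der t}=e+\theta e'\Big(1-\frac1{2\phi}\Big)
\geq\frac{4v}{45}\Big[1-\frac v{21}+\Big(1-\frac{2v}{21}\Big)\Big(1-\frac{4v}{\pi^2}\Big)\Big].
\]
The right-hand side is positive and concave for $0<v\leq\pi^2/4$. So $K$ is convex. Evaluating at the endpoints, we also get $\der\Psi/\der t\geq0.091$ for $\theta\geq\frac\pi4$ and $\der\Psi/\der t\geq0.124$ for $\theta\geq\arctan\sqrt2$.

The hypothesis gives $\cot^2\theta_1\leq1$. By convexity it also gives $2K(\tau/2)\leq\alpha^2$, so the angle of $\tau/2$ is at least $\arctan\sqrt2$. This is the first part of~\eqref{rho}. The point $t=2\alpha/\tau$ divides $[\alpha,\alpha\xi]$ in the ratio $1:\xi$. Hence $\Psi(\theta_2)-\Psi(\theta_1)\geq\omega(\xi)\,\alpha(\xi-1)$. Now divide by $\Psi(\theta_2)=\alpha\xi\phi_2/\theta_2^2$.
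\end{proof}

\section{Rectangles}\label{Sec.rect}

From now on $X=2/b$ and $Y=2/a$, so that
\[
X\geq Y,\qquad X+Y=P/A,\qquad XY=4/A,\qquad\mu(R,\alpha)=K(X)+K(Y).
\]
Equation~\eqref{LR} is equivalent to $\mu(R,\alpha)/\alpha=\alpha-2m$ with $\LR=\alpha(\alpha-2m)$. It has exactly one solution, because $\mu(R,\alpha)/\alpha$ is positive and decreasing by~\eqref{Kder}.

Put $N(X)=\frac14X^2\nu^2$, where $\nu=\nu_1(2m/X)$. Differentiation gives $N'(X)=\frac12X\nu^2/(1-\frac{\sin2\nu}{2\nu})$. Since $1\leq1-\frac{\sin2\nu}{2\nu}\leq2-\frac\pi{2\nu}\leq\frac{2\nu}\pi$,
\begin{equation}\label{Nder}
\tfrac{\pi^2}8X\leq N'(X)\leq\tfrac{\pi^2}2X .
\end{equation}
By the upper bound, the minimum in~\eqref{LD} is its second entry:
\[
\LD=\LD(X,Y)=N(X)+\tfrac{\pi^2}4Y^2 .
\]

\subsection{The two bounds compared}

\begin{prop}\label{Prop.rect}
Let $\alpha=m+\sqrt{m^2+\LD}$, and define $X_*$ by $K(X_*)=\LD$. Then
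\begin{equation}\label{cbound}
\LD-K(X)\geq(1-c)\,\frac{\pi^2}4Y^2
\qquad\text{with some}\quad c\leq\min\Big\{0.389,\ \frac{5X_*}{16\alpha}\Big\}.
\end{equation}
If $X\leq4Y$, then $K(X)+K(Y)<\LD$, and consequently $\LR<\LD$.
\end{prop}

Large masses are easier. As $m\to\infty$ we have $\alpha=2m+O(m^{-1})$. On an interval of length $\ell$, the Robin frequency solves $k\ell=\pi-2\arctan(k/\alpha)$, while $k=\nu_1(m\ell)/\ell$ solves $k\ell=\pi-\arctan(k/m)$. Both equal $\pi/(\ell+1/m)+O(m^{-3})$. Hence $\LD-\LR=2\pi^2/(a^3m)+O(m^{-2})$. Moreover, $\lambda_1(R)^2-m^2\geq\nu_1(ma)^2/a^2+\nu_1(mb)^2/b^2$ by \cite[Sec.~5]{BK}. Together with Lemma~\ref{Lem.scalar}(i), this gives
\[
\lambda_1(R)^2-m^2=\LR+O(m^{-3})=\frac{\pi^2}{(a+1/m)^2}+\frac{\pi^2}{(b+1/m)^2}+O(m^{-3}).
\]

The proof of the proposition and that of the next lemma use the decreasing functions
\[
I_0(\theta)=1-\frac{4\theta^2}{\pi^2},\qquad
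I_1(\theta)=1-\frac{\theta^2}{\pi^2\phi(1-\phi)}=1-\frac1{\pi^2\phi\beta}.
\]
The product $\theta\tan\theta\,I_0=\frac4{\pi^2}\theta(\frac\pi2+\theta)(\frac\pi2-\theta)\cot(\frac\pi2-\theta)$ is increasing. For $\theta\geq\frac76$ so is
\[
\theta\tan\theta\,I_1=\theta\tan\theta\,I_0-\frac{\theta\sin^3\theta\cos\theta}{\pi^2\phi(1-\phi)},
\]
because there the numerator of the fraction decreases and its denominator increases. Since $I_0(1.22)=0.3967\ldots$ and $I_1(\frac76)=0.3897\ldots$, we obtain
\begin{equation}\label{I}
I_0(\theta)>\min\Big\{0.389,\frac{1.32}{\theta\tan\theta}\Big\},\qquad
I_1(\theta)>\min\Big\{0.389,\frac{1.0625}{\theta\tan\theta}\Big\}
\qquad\text{for }0<\theta<\tfrac\pi2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{Prop.rect}]
Put $E=\sqrt{m^2+\LD}$, $E_0=\sqrt{m^2+N(X)}$, $\alpha_0=m+E_0$ and $\theta_0=\nu/2$. From $\cot\nu=-m/\sqrt N$ we get $\tan\theta_0=\alpha_0/\sqrt N$ and $N=2E_0\alpha_0\cos^2\theta_0$. So $N(X)$ is the value of $K(X)$ for the parameter $\alpha_0$, with angle $\theta_0$. As an infimum of affine functions, $K$ is concave in $\alpha$. Also $\alpha-\alpha_0=\frac{\pi^2}4Y^2/(E+E_0)$. Hence~\eqref{Kder} gives the inequality in~\eqref{cbound} with
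\[
c=\frac{2E_0}{E+E_0}\,c_0(\theta_0),\qquad c_0(\theta)=\Big(2-\frac1{\phi(\theta)}\Big)\cos^2\theta .
\]
The function $c_0$ decreases, and $c_0(\frac\pi4)=\frac2{\pi+2}<0.389$. For $2\theta=\frac\pi2+v$ with $0\leq v<\frac\pi2$,
\begin{equation}\label{c0}
\frac1{2c_0(\theta)\,\theta\tan\theta}=\sec^2v+\frac{\sec v}{2\theta}
\geq1+\frac2\pi-\frac{4v}{\pi^2}+\Big(1+\frac1{2\pi}\Big)v^2\geq\frac85 .
\end{equation}
The angle $\theta_*$ of $X_*$ satisfies $1\leq\tan\theta_*=\alpha/\sqrt{\LD}\leq\alpha_0/\sqrt N$. So $\frac\pi4\leq\theta_*\leq\theta_0$ and $c\leq c_0(\theta_*)$, which proves~\eqref{cbound}.

Now let $q=X/Y\leq4$, and let $\theta$ be the angle of $Y$. We have $\alpha/\alpha_0\leq E/E_0$, and $E_0/E\geq q/\sqrt{q^2+4}$ because $\nu\geq\frac\pi2$. By~\eqref{c0} at $\theta_0$,
\[
c\,\theta\tan\theta\leq\frac5{16}\,\frac{2qE}{E+E_0}
\leq\frac58\Big(\frac1q+\frac1{\sqrt{q^2+4}}\Big)^{-1}<1.32 .
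\]
Thus $c<I_0(\theta)$ by~\eqref{I}, which means $K(Y)<(1-c)\frac{\pi^2}4Y^2$.
\end{proof}

\subsection{An auxiliary rectangle}
We treat two settings at once:
\begin{itemize}
\item[\textbf{(R)}] $\Lambda=K(X)+K(Y)\leq\alpha^2$;
\item[\textbf{(D)}] $\Lambda=\LD$ and $\alpha=m+\sqrt{m^2+\LD}$.
\end{itemize}
In both, $K(X)<\Lambda\leq\alpha^2$. Our main trial function will be built from the Robin ground state of a rectangle of half-sides $1$ and $\xi$ with eigenvalue $\Lambda$. The ratio of perimeter to area of that rectangle is $\tau$, and we need it to exceed $P/A$ by a definite amount. Put
\begin{equation}\label{delta}
\Gamma=\frac{4\xi}{(\xi+1)^2\phi_2},\qquad
\delta=\begin{cases}
(\varrho-1)\Gamma&\text{if }\xi\leq2.8\text{ or }\theta_2\leq\frac76,\\
\frac18&\text{if }2.8<\xi\leq\frac{10}3\text{ and }\theta_2>\frac76,\\
0&\text{if }\xi>\frac{10}3\text{ and }\theta_2>\frac76 .
\end{cases}
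\end{equation}

\begin{lemma}\label{Lem.gap}
In either setting, let $K(1)+K(1/\xi)=\Lambda$. If $\xi=1$, then $\tau\geq P/A$. If $\xi>1$ and $Y\leq1\leq X$, then
\begin{equation}\label{gap}
\tau-P/A\geq\delta\,(X-1)(1-Y),
\end{equation}
unless the setting is \textbf{\emph{(D)}} and $\tau<P/A<\frac54$.
\end{lemma}

\begin{proof}
Consider first $\xi>1$ and the first line of~\eqref{delta}. Put $y=\xi Y$ and $\tilde K=(\Lambda-K(X))/K(1/\xi)$. By convexity and~\eqref{Kder},
\[
0\leq\varrho\,\xi(X-1)\leq\phi_2(1-\tilde K).
\]
We claim that
\begin{equation}\label{tangent}
\phi_2(1-\tilde K)\leq1-y\qquad\text{and}\qquad\tilde K\geq y^2 .
\end{equation}
In setting \textbf{(R)}, the first inequality is convexity. It implies $y\leq1$, and the second follows because the angle of $Y$ is then at least $\theta_2$.

In setting \textbf{(D)}, convexity gives $\xi X_*\leq\xi+\phi_2/\varrho$. If $\theta_2>\frac76$, then $\xi\leq2.8$, and so $\xi X_*\leq3.4$ by~\eqref{numbers}. Hence $c\,\theta_2\tan\theta_2\leq1.0625$, and $c\leq I_1(\theta_2)$ by~\eqref{I}. If $\theta_2\leq\frac76$, then $c\leq0.389\leq I_1(\theta_2)$ directly. So~\eqref{cbound} gives $\tilde K\geq y^2/(4\phi_2(1-\phi_2))$, which implies both parts of~\eqref{tangent}.

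The two parts of~\eqref{tangent} yield, respectively,
\begin{gather*}
\xi(\tau-P/A)=1-y-\xi(X-1)\geq\Big(1-\frac1\varrho\Big)(1-y),\\
\xi(X-1)(1-Y)\leq\frac{\phi_2}\varrho(1-y^2)\Big(1-\frac y\xi\Big)\leq\frac{\phi_2}\varrho(1-y)\frac{(\xi+1)^2}{4\xi}.
\end{gather*}
Together they give~\eqref{gap}.

We turn to $\xi=1$ and the other two lines of~\eqref{delta}. By convexity,
\begin{equation}\label{plane}
K(X')+K(Y')\leq\Lambda\quad\Longrightarrow\quad\varrho(X'-1)+Y'\leq1/\xi .
\end{equation}
In setting \textbf{(R)}, and in setting \textbf{(D)} with $X\leq4Y$, this applies to $(X,Y)$. It gives $\tau-P/A\geq(\varrho-1)(X-1)$, which suffices by~\eqref{numbers}.

In setting \textbf{(D)} with $X>4Y$, choose $X'<X$ with $\LD(X',X'/4)=\LD(X,Y)$. By Proposition~\ref{Prop.rect}, \eqref{plane} applies to $(X',X'/4)$. By~\eqref{Nder}, $X^2+4Y^2\leq\frac54X'^2$. The Cauchy--Schwarz inequality then gives, for any $d\geq0$,
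\begin{equation}\label{CS}
(1+d)X+Y\leq X'\sqrt{\big(\tfrac54+d\big)^2+\tfrac14d^2}\leq X'\big(\tfrac54+d+\tfrac1{10}d^2\big).
\end{equation}
With $d=0$ we get $P/A\leq\frac54X'\leq\tau-(\varrho-1)(X'-1)$. So $P/A\leq\tau$ if $\xi=1$, and also if $P/A\geq\frac54$, since then $X'\geq1$. This settles $\xi=1$ and the third line of~\eqref{delta}.

For the second line, put $e=\frac1\xi-\frac14\geq0.05$. By~\eqref{plane} and~\eqref{numbers}, $X'\leq1+e/1.43$. With $d=\frac18$, \eqref{CS} gives $\frac98X+Y\leq1.3766+0.963\,e\leq\frac{11}8+e$. This says that $\tau-P/A\geq\frac18(X-1)$.
\end{proof}

\section{Trapezoids}\label{Sec.trap}

\subsection{From quadrilaterals to trapezoids}
Choose a pair of opposite sides of $Q$ of total length at least $P/2$, and call them \emph{lateral}. The other two sides are the \emph{ends}. Let $\varphi_j^\pm\in(-\pi,\pi)$ be the exterior angles at the endpoints of the end $j=1,2$, the sign indicating the lateral side. They add up to $2\pi$, so we may number the ends so that
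\[
\varphi_j^++\varphi_j^-=\pi+2\gamma_j,\qquad\gamma_1=-\gamma_2=\gamma\in[0,\tfrac\pi2).
\]
Put $S=1/\cos\gamma$, $\eps=\sin\gamma$, $t_j=\tan\gamma_j$ and $c_j^\pm=\tan(\varphi_j^\pm/2)$. Then
\[
n_j^\pm:=c_j^\pm-t_j=S\,\frac{\cos(\varphi_j^\mp/2)}{\cos(\varphi_j^\pm/2)}>0,\qquad
n_j^+n_j^-=S^2,\qquad
\sigma_j:=n_j^++n_j^--2S\geq0 .
\]
Let $C_j=c_j^++c_j^-=2S+2t_j+\sigma_j>0$, and write the length of the end $j$ as $C_jr_j$. There is a point $O_j$ at inner signed distance $r_j$ from the three lines carrying this end and the lateral sides. Its projections onto these lines lie at signed distances $c_j^\pm r_j$ from the endpoints of the end.

Choose coordinates in which the inner signed distances to the lateral lines are $h(x)\mp y\cos\gamma$ with $h'=-\eps$. Then $O_1$ and $O_2$ lie on the $x$-axis, and we may write
\[
O_1=(r_1,0),\qquad O_2=(L-r_2,0),\qquad h(r_1)=r_1,\qquad h(L-r_2)=r_2 .
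\]
The total length of the lateral sides exceeds that of the ends by $2(L-r_1-r_2)\cos\gamma$. Hence $L\geq r_1+r_2$. Since $r_1-r_2=\eps(L-r_1-r_2)$, also $r_1\geq r_2$ and $L\geq2r_1$.

The vertical segments through $O_1$ and $O_2$ cut $Q$ into a middle part, possibly empty, and two \emph{caps}. The cap $j$ is a fan of three triangles with apex $O_j$ and height $r_j$. Two are \emph{lateral triangles}, with bases of lengths $n_j^\pm r_j$ on the lateral sides, and the base of the third is the end $j$. All these lengths are positive, so the fan fills exactly a straight angle at $O_j$, whether $Q$ is convex or not.

The isosceles trapezoid
\[
T=\{(x,y):\ 0<x<L,\ |y|\cos\gamma<h(x)\}
\]
has the same $\gamma$, $r_j$ and middle part as $Q$, but $n_j^\pm=S$ and $\sigma_j=0$.

In both $Q$ and $T$, split the cap $j$ by the segment from $O_j$ to the midpoint of the end. On each half introduce coordinates $(s,d)\in[0,r_j]^2$, affine on each of its two triangles, by
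\[
O_j\mapsto(r_j,r_j),\qquad\text{endpoint of the cut}\mapsto(r_j,0),\qquad
\text{vertex}\mapsto(0,0),\qquad\text{midpoint of the end}\mapsto(0,r_j).
\]
In $T$ we have $s=x$ on the first cap and $s=L-x$ on the second. Matching these coordinates and fixing the middle part defines a bi-Lipschitz map of $T$ onto $Q$ that takes sides to sides.

For $u\in H^1(T)$, let $\tilde u$ and $\tilde u^*$ be the transplants to $Q$ of $u(x,y)$ and $u(x,-y)$. Let $v_j^\pm(s,d)$ represent $u$ on the two halves of the cap $j$, and let $\En_j[u]$ be the mean over $v=v_j^\pm$ of
\[
\int_0^{r_j}\!\!\int_0^{r_j}\big(v_s^2+v_d^2-\Lambda v^2\big)\,\der s\,\der d
+\alpha\int_0^{r_j}\big(v(s,0)^2+v(0,s)^2\big)\,\der s .
\]

\begin{lemma}\label{Lem.trans}
For every real $u\in H^1(T)$,
\[
\tfrac12\big(\En_Q[\tilde u]+\En_Q[\tilde u^*]\big)=\En_T[u]+\sigma_1\En_1[u]+\sigma_2\En_2[u].
\]
In particular, $A=|T|+\sum_j\sigma_jr_j^2$ and $P=|\partial T|+2\sum_j\sigma_jr_j$.
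\end{lemma}

\begin{proof}
We drop the index $j$. On a lateral triangle $\{d<s\}$ of $Q$, the elements of area and of boundary length carry the factor $n^\pm$. Moreover $|\nabla d|=1$, $|\nabla s|=S/n^\pm$ and $\nabla s\cdot\nabla d=-t/n^\pm$.

On each half $\{s<d\}$ of the third triangle the factor is $C/2$, and $|\nabla s|=1$. The vector $\nabla d$ takes opposite values on the two halves. Since $c^+c^-=1+tC$, we have $|\nabla d|^2=(4+(c^+-c^-)^2)/C^2=1-4t/C$.

With respect to $\der s\,\der d$, the Dirichlet integrands are therefore
\begin{equation}\label{metric}
n^\mp v_s^2+n^\pm v_d^2-2t\,v_sv_d\quad(d<s),\qquad
\tfrac C2v_s^2+\big(\tfrac C2-2t\big)v_d^2\pm e\,v_sv_d\quad(s<d),
\end{equation}
with a constant $e$ that vanishes for $T$. In $\En_Q[\tilde u]+\En_Q[\tilde u^*]$, each of $v^+$ and $v^-$ occurs once on each half. So $e$ cancels, and $n^\pm$ enter only through $n^++n^-=2S+\sigma$ and $C=2S+2t+\sigma$. The sum is thus affine in $\sigma_j$ with slope $2\En_j[u]$, and it equals $2\En_T[u]$ at $\sigma_1=\sigma_2=0$. For the last statement take $u=1$.
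\end{proof}

\subsection{Truncation}
A narrow tip of $T$ is better left almost unused. For $l\in[2r_1,L]$ put $r(l)=h(l)/(1-\eps)$. This function is non-increasing, with $r(2r_1)=r_1$ and $r(L)=r_2$. We say that the unit of length is \emph{adapted to $l$} if $h(l/2)=1$. In that case $(1+\eps)r_1+(1-\eps)r(l)=h(0)+h(l)=2$, so
\begin{equation}\label{radii}
r_2\leq r(l)\leq1\leq r_1\leq2-r(l).
\end{equation}
Also $|\partial T|-|T|=2S\big(2+(L-2)(1-h(L/2))\big)\geq4$, and Lemma~\ref{Lem.trans} gives
\begin{equation}\label{B}
A(X-1)(1-Y)=P-A-4\geq\sigma_1r_1(2-r_1)\geq0,\qquad\text{so that}\quad Y\leq1\leq X .
\end{equation}

Given $\tau=1+1/\xi$, let $2S\,M(l)$ be the perimeter minus $\tau$ times the area of $T\cap\{x<l\}$. Thus
\[
M(l)=h(0)+h(l)+\int_0^l(1-\tau h),\qquad M'=1-\eps-\tau h=(1-\eps)(1-\tau r),
\]
and
\begin{equation}\label{budget}
P-\tau A=2S\,M(L)+\sum_j\sigma_j(2r_j-\tau r_j^2).
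\end{equation}
The convex set $T$ contains a disk of radius $r_1$, so $r_2\leq r_1\leq2|T|/|\partial T|$. By Lemma~\ref{Lem.trans}, $P/A\geq|\partial T|/|T|$. Suppose that the unit is adapted to $l$, that $\tau\geq P/A$, and that $\tau r(l)\leq1$ in case $l<L$. Then $M'\geq0$ on $(l,L)$ and
\begin{equation}\label{long}
2-l/\xi=M(l)\leq M(L)\leq0,\qquad\text{so that}\quad l\geq2\xi .
\end{equation}

\subsection{The Robin trial function}
Throughout this subsection
\[
\xi\geq1,\qquad k^2=K(1),\qquad p^2=K(1/\xi),\qquad\Lambda=k^2+p^2\leq\alpha^2,\qquad\kappa=\phi_1p^2\xi .
\]
Note that $k=\theta_1$, $p=\theta_2/\xi$, $p\leq k\leq\xi p$ and $k^2\phi_2=\varrho\kappa$. On $[0,\infty)$ define the non-decreasing profiles
\[
g(d)=\cos\big(k(1-d)_+\big),\qquad f(s)=\cos\big(p(\xi-s)_+\big).
\]
Put $G(r)=\int_0^rg^2$, $F(r)=\int_0^rf^2$, and
\[
U(r)=\alpha g(0)^2+\int_0^r(g'^2-k^2g^2),\qquad V(r)=\alpha f(0)^2+\int_0^r(f'^2-p^2f^2).
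\]
Then $U(r)=\frac k2\sin2k(1-r)\in[0,k^2(1-r)]$ for $r\leq1$, and $U(r)=k^2(1-r)$ for $r\geq1$. The same holds for $V$ with $(p,\xi)$ in place of $(k,1)$. The functions $F$ and $G$ are convex, with $G(1)=\phi_1$ and $F(\xi)=\phi_2\xi$. Finally, set
\begin{equation}\label{Z}
Z(r)=F(r)U(r)+G(r)V(r)-\kappa(2r-\tau r^2)
=\big[FU-\kappa r(1-r)\big]+\big[GV-\phi_1p^2r(\xi-r)\big].
\end{equation}

\begin{lemma}\label{Lem.Z}
For $r\leq1$ and for $r\geq\xi$, both brackets in~\eqref{Z} are non-positive. For $1<r<\xi$ one has $Z(r)\leq\delta\kappa\,r(2-r)$, provided that $\xi\leq2$ or $r\leq1+\frac1{\xi+1}$.
\end{lemma}

\begin{proof}
For $r\geq\xi$, use $U=k^2(1-r)\leq0$, $V=p^2(\xi-r)\leq0$, $G\geq\phi_1r$ and $k^2F\geq k^2\phi_2r\geq\kappa r$. For $r\leq1$, use $G\leq\phi_1r$ and $F\leq rF(1)$, together with the Rayleigh principle on $(0,1)$:
\[
k^2F(1)\leq\alpha f(0)^2+\int_0^1f'^2\leq\alpha f(0)^2+\int_0^\xi f'^2=p^2\phi_2\xi\leq\kappa .
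\]
Now let $z=r-1>0$ and $w=\xi-r>0$. Then $U=-k^2z$ and $G=\phi_1r+(1-\phi_1)z$.

\emph{The first line of~\eqref{delta}.} Since $\beta$ decreases,
\[
\phi_2r-F(r)=w\big(\phi(pw)-\phi_2\big)\leq\beta_2p^2w(\xi^2-w^2).
\]
With $V\leq p^2w$ we obtain
\[
Z(r)\leq k^2p^2zw\big[\beta_1+\beta_2(\xi^2-w^2)\big]-(\varrho-1)\kappa rz .
\]
By~\eqref{rho}, $(\varrho-1)\kappa=k^2\phi_2(1-1/\varrho)\geq k^2p^2\omega(\xi)\,\xi(\xi-1)$. So it suffices to prove
\begin{equation}\label{poly}
\frac{zw}{\xi-1}\cdot\frac{\beta_1+\beta_2(\xi^2-w^2)}{r\xi}\leq\omega(\xi)\big(z+\Gamma(1-z)\big).
\end{equation}
We use Table~\ref{Tab} and~\eqref{numbers}. In all cases $\beta_1\leq0.295$.

If $\xi\leq2$, then $\beta_2\leq0.278$, $\Gamma\geq1.19$ and $w\leq(\xi-1)(1-z)$. Also $0.295/\xi+0.278\,\xi\leq6.25\,\omega(\xi)$, because this holds at $\xi=1$ and $\xi=2$, the left side is convex and the right side is concave. Hence~\eqref{poly} follows from $6.25\,z(1-z)\leq(1+z)(1.19-0.19z)$. This is true, since $6.06z^2-5.25z+1.19$ has negative discriminant.

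If $\xi>2$, then $\xi\leq3.04$, $\beta_2\leq0.264$, $\Gamma\geq1.075$ and $z\leq z_0:=\frac1{\xi+1}<\frac13$. The right side of~\eqref{poly} is at least $0.113\cdot1.05>0.1186$. As $\xi^2-w^2=r(2\xi-r)$, the left side is at most
\[
0.264\,\frac{zw}{\xi-1}\Big(2-\frac{r-1.12/r}\xi\Big).
\]
For $z\leq0.2$ this is at most $0.264\cdot0.2\cdot2.06<0.11$. For $z\geq0.2$ the last factor is at most $1.913$, and
\[
\frac{zw}{\xi-1}\leq z_0-\frac{z_0^3}{1-2z_0}\leq0.2325+0.0125\,(0.3-z_0)\leq0.234 .
\]
Here we bounded a concave function by its tangent at $0.3$. Since $0.264\cdot0.234\cdot1.913<0.1183$, \eqref{poly} holds.

\emph{The other two lines of~\eqref{delta}.} The functions $f/p$ and $g/k$ solve $y'=\sqrt{1-q^2y^2}$, $y(0)=(\alpha^2+q^2)^{-1/2}$, with $q=p$ and $q=k$ respectively. Hence $f/p\geq g/k$, and so $k^2F\geq p^2G$. Moreover $V\leq p/2$. By~\eqref{Red} and $z/r\leq1/(\xi+2)$,
\[
\frac{Z(r)}{\phi_1p^2r}\leq\Big(1+\frac{4\theta_2^2}{\pi^2(\xi+2)}\Big)\Big(\frac\xi{2\theta_2}-z\Big)-\xi+1+(\xi+1)z .
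\]
The right side increases in $z$ and decreases in $\theta_2$. It is therefore at most
\[
\Big(1+\frac{0.552}{\xi+2}\Big)\Big(\frac{3\xi}7-\frac1{\xi+1}\Big)-\xi+2 .
\]
This function decreases for $\xi\geq2.8$, is below $0.25$ at $\xi=2.8$, and is negative at $\xi=\frac{10}3$. Since $\frac18\xi(2-r)\geq\frac{\xi^2}{8(\xi+1)}>0.25$, the proof is complete.
\end{proof}

\begin{prop}\label{Prop.Robin}
Let $\tau\geq P/A$, and assume one of the following:
\begin{itemize}
\item[(i)] $\xi=1$, $l=L$ and $h(L/2)\geq1$;
\item[(ii)] the unit is adapted to $l\in[2r_1,L]$, and if $l<L$, then $\xi\geq2$ and $\tau r(l)\leq1$.
\end{itemize}
Then some non-zero $\tilde u\in H^1(Q)$ satisfies $\En_Q[\tilde u]\leq\kappa(P-\tau A)+\sigma_1Z(r_1)$.
\end{prop}

\begin{proof}
In both cases $r_1\geq1$ and $l\geq2\xi$, see~\eqref{long}. Extend $f$ to $s<0$ by $f(0)e^{\alpha s}$, and extend $d$ to the middle part of $T$ by $d=h(x)-|y|\cos\gamma$. Put
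\[
u=\chi(x)\,g(d),\qquad\chi(x)=f(\min\{x,l-x\}).
\]
The function $\chi$ is of class $C^1$, with $\chi'(0)=\alpha\chi(0)$, $\chi'(L)=-\alpha\chi(L)$ and $\chi(L)\leq\chi(0)$. Since $u$ is even in $y$, $\tilde u^*=\tilde u$. By Lemma~\ref{Lem.trans} and~\eqref{budget}, it suffices to show that
\begin{equation}\label{three}
\En_1[u]=\kappa(2r_1-\tau r_1^2)+Z(r_1),\qquad
\En_2[u]\leq\kappa(2r_2-\tau r_2^2),\qquad
\En_T[u]\leq2S\kappa M(L).
\end{equation}

\emph{The squares.} On the first cap $u=f(s)g(d)$, which gives the first relation. If $l=L$, the second follows in the same way from Lemma~\ref{Lem.Z}, because $r_2\leq1$ or $\xi=1$.

If $l<L$, then on the second cap $f$ is replaced by its translate $\hat f(s)=f(s-L+l)\leq f(s)$. This can only decrease the term $FU$. Since $\hat f'(0)=\alpha\hat f(0)$ and $\hat f''+p^2\hat f\geq0$, the quantity that replaces $V(r_2)$ is at most $\hat f\hat f'(r_2)\leq p/2$. Moreover $p/2\leq p^2(\xi-r_2)$, because $p(\xi-1)\geq\theta_2/2>\frac12$. So both brackets in~\eqref{Z} remain non-positive.

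\emph{The trapezoid.} We integrate in $d$, using~\eqref{metric} with $n^\pm=S$. The first formula in~\eqref{metric} also holds in the middle part, with $s=x$ and $t=t_1$. Since $g'^2+k^2g^2=k^2$, the result is
\[
\frac{\En_T[u]}{2S}=\int_0^L\Big[W(\chi'^2-p^2\chi^2)+\big(W'+\eps g(0)^2\big)\chi\chi'+\hat U\chi^2\Big]\der x
+\alpha(W\chi^2)(0)+\alpha(W\chi^2)(L).
\]
Here $W=G(h)$ and $\hat U=U(h)$ in the middle part, while on the cap $j$
\[
W=G(r_j)+\sin\gamma_j\,\big(G(r_j)-G(s)\big),\qquad
\hat U=U(r_j)-k^2\sin\gamma_j\,(r_j-s),\qquad
h=r_j+\sin\gamma_j\,(r_j-s).
\]
The function $W$ is continuous, and $\hat U\leq k^2(1-h)$ everywhere. Also $W\geq G(h)\geq\phi_1+h-1$ for $x\geq1$, because $G$ is convex and has slope $1$ on $[1,\infty)$. The term with $g(0)^2$ has a non-positive integral. An integration by parts cancels the boundary terms and leaves
\begin{equation}\label{ET}
\frac{\En_T[u]}{2S}\leq\int_0^L\big[k^2(1-h)\chi^2-W\chi(\chi''+p^2\chi)\big]\der x .
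\end{equation}
On $[0,l]$, the function $\chi$ is symmetric about $l/2$, and $\chi(\chi''+p^2\chi)$ is $p^2$ times the indicator of $[\xi,l-\xi]$. With $\eta=h(l/2)$, the integral over $[0,l]$ is therefore at most
\[
k^2(1-\eta)\int_0^l\chi^2-p^2(l-2\xi)(\phi_1+\eta-1).
\]
In case (ii) this equals $\kappa M(l)$. In case (i) it is at most $\phi_1k^2\big(l(1-\eta)-(l-2)\eta\big)=\kappa M(l)$. If $l=L$, we are done.

\emph{The tip.} Let $l<x<L$. We show that the integrand in~\eqref{ET} is at most $\kappa M'(x)$, which completes~\eqref{three}. Put $\zeta=1-h(x)$ and $q=k^2/(\alpha^2+p^2)$. Since $\chi''=\alpha^2\chi$ and $\chi^2\leq f(0)^2=p^2/(\alpha^2+p^2)$, the integrand is at most $p^2\big(q\zeta-G(1-\zeta)\big)_+$.

On the other hand, $M'\geq0$ and $\zeta\geq\eps l/2\geq\eps\xi$, so
\[
\xi M'=(\xi+1)\zeta-1-\eps\xi\geq(\xi\zeta-1)_+ .
\]
Hence we need $q\zeta-G(1-\zeta)\leq\phi_1(\xi\zeta-1)_+$ for $0\leq\zeta\leq1$. The left side increases in $\zeta$, so only $\zeta\geq1/\xi$ matters. As $G(1-\zeta)=\phi_1-\zeta\phi(k\zeta)$, it is enough to prove $q+\phi(k/\xi)\leq\xi\phi_1$. With $s_1=2\phi_1-1=\alpha/(\alpha^2+k^2)\leq2/\pi$, this reads
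\begin{equation}\label{tail}
s_1\cdot\frac{k^2}\alpha\cdot\frac{\alpha^2+k^2}{\alpha^2+p^2}\leq s_1+(\xi-2)\phi_1+\big(1-\phi(k/\xi)\big).
\end{equation}

Let $\xi\geq2.2$. We have $k^2/\alpha=k\cot k\leq\frac\pi4$, $\alpha^2\geq k^2+p^2$ and $k\leq\xi p$. So the left side of~\eqref{tail} is at most
\[
s_1\,\frac\pi4\,\frac{2\xi^2+1}{\xi^2+2}\leq s_1\big(1.18+0.27(\xi-2)\big)\leq s_1\big(1+1.28(\xi-2)\big).
\]
This suffices, because $\phi_1\geq1.28\,s_1$.

Let $2\leq\xi\leq2.2$. By~\eqref{rho} and~\eqref{numbers}, $\alpha\geq0.98$ and $p^2\geq0.24$. Hence $k\geq0.85$ and $k^2/\alpha\leq0.75$. Since $(\alpha^2+0.75\alpha)/(\alpha^2+0.24)\leq1.42$ for all $\alpha$, the left side of~\eqref{tail} is at most $1.07s_1\leq s_1+0.045$. Finally, $1-\phi(k/\xi)\geq1-\phi(0.386)>0.048$.
\end{proof}

\subsection{The Dirichlet trial function}
In the exceptional case of Lemma~\ref{Lem.gap} the trapezoid will turn out to be long. There we use part (ii) of Lemma~\ref{Lem.scalar}.

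\begin{prop}\label{Prop.long}
Suppose that some $l\in[2r_1,L]$ satisfies $h(l/2)P/A\leq\frac54$ and $r(l)P/A\geq1$, with $r(l)P/A=1$ if $l<L$. Then $\lambda_1(Q)^2-m^2\leq\LD$.
\end{prop}

\begin{proof}
Adapt the unit to $l$. By~\eqref{B}, $P/A>1$, so we can define $\xi\geq4$ by $\tau=1+1/\xi=P/A$. Then $l\geq2\xi\geq8$ by~\eqref{long}, and $r_1\leq1+\frac1{\xi+1}\leq\frac65$ by~\eqref{radii}. From $1-\eps l/2=(1-\eps)r(l)\geq\frac45(1-\eps l/8)$ we get $\eps l/2\leq\frac14$. Hence
\[
\eps\leq\tfrac1{16},\qquad\tfrac34\leq h\leq\tfrac54\quad\text{on }[0,l].
\]
In this proof we take $\alpha=m$, $k=\frac12\nu_1(2m)$, $p=\pi/(2\xi)$ and $\Lambda=k^2+p^2=\LD(1,1/\xi)$. Along the segment from $(1,1/\xi)$ to $(X,Y)$, the sum of the coordinates is constant, while the first grows and is at least four times the second. So $\Lambda\leq\LD(X,Y)$ by~\eqref{Nder}.

Let $\Phi(v)$ be the positive multiple of $\sin k(1+v)$ with $\langle\Phi^2\rangle=1$, where $\langle\cdot\rangle$ is the mean over $[-1,1]$. Put $\vartheta=\frac12\Phi(1)^2\in[0,1]$. Then $k^2=\langle\Phi'^2\rangle+m\vartheta$ and $\langle v\Phi\Phi'\rangle=\frac12(\vartheta-1)$. Define
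\[
u=\chi(x)\sqrt{h(x)}\;\Phi\Big(\frac{y\cos\gamma}{h(x)}\Big),\qquad
\chi(x)=\sin\big(p\min\{x,\xi,(l-x)_+\}\big).
\]
Both $\tilde u$ and $\tilde u^*$ vanish on three sides of $Q$. By Lemmas~\ref{Lem.scalar}(ii) and~\ref{Lem.trans} and by~\eqref{budget}, it suffices to show that
\begin{equation}\label{two}
\En_T[u]\leq2Sp^2\xi M(L),\qquad\En_j[u]\leq p^2\xi(2r_j-\tau r_j^2).
\end{equation}

Integrate in $y$ and divide by $2S$. The density of $\int u^2$ is then $h^2\chi^2$. Since $\langle v^2\Phi'^2\rangle\leq\langle\Phi'^2\rangle$, the density of $\int|\nabla u|^2+m\int_{\partial T}u^2$ is at most
\[
J=h^2\chi'^2-(2-\vartheta)\eps h\chi\chi'
+\Big[\eps^2\Big(\frac34-\frac\vartheta2\Big)+\langle\Phi'^2\rangle+m\vartheta h\Big]\chi^2 .
\]
We integrate by parts, and use $h=1-\eps(x-\frac l2)$ and the symmetry of $\chi$ about $l/2$:
\[
\frac{\En_T[u]}{2S}\leq-\int_0^lh^2\chi(\chi''+p^2\chi)
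+\eps^2\int_0^l\Big[\frac34-k^2\Big(x-\frac l2\Big)^2\Big]\chi^2 .
\]
The first term is at most $-p^2(l-2\xi)=p^2\xi M(l)\leq p^2\xi M(L)$. Since $\chi^2\leq1$ and $\int\chi^2\geq\xi\geq4$, the mean of $(x-\frac l2)^2$ with weight $\chi^2$ is at least $4^2/12$. As $k\geq\frac\pi4>\frac34$, the second term is non-positive. This proves the first part of~\eqref{two}.

For the second part, note that $\xi(2r_j-\tau r_j^2)\geq(\xi-2)r_j\geq2r_j$. In $T$, the forms~\eqref{metric} and the elements of area and length lie between $S(1-\eps)$ and $S(1+\eps)$ times the flat ones. Therefore
\[
\En_j[u]\leq\int_0^{r_j}\Big(\frac{16}{15}\,J-\frac{16}{17}\,k^2h^2\chi^2\Big)\der s .
\]
We have $|\chi'|\leq p$, $0\leq\chi\leq ps$ and $k\leq\frac\pi2$. On the first cap $1\leq h\leq\frac54$ and $\chi\chi'\geq0$, so the integrand is at most
\[
\tfrac53p^2+\big[\tfrac1{320}+k^2\big(\tfrac{16}{15}h-\tfrac{16}{17}h^2\big)\big]\chi^2
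\leq p^2\big(\tfrac53+0.32s^2\big).
\]
On the second cap $\frac34\leq h\leq1$ wherever $\chi\neq0$, so the integrand is at most
\[
\tfrac{16}{15}p^2\big(1+\tfrac s8\big)+\big[\tfrac1{320}+k^2\big(\tfrac{16}{15}-\tfrac9{17}\big)\big]\chi^2
\leq p^2\big(1.2+1.34s^2\big).
\]
Since $r_1\leq\frac65$ and $r_2\leq1$, we obtain $\En_j[u]\leq2p^2r_j$ in both cases.
\end{proof}

\section{Quadrilaterals}\label{Sec.quad}

\begin{theorem}\label{Thm.Dirac}
For every quadrilateral $Q$ and every $m\geq0$,
\[
\lambda_1(Q)^2-m^2\leq\min\{\LD,\LR\},
\]
where $\LD$ and $\LR$ are determined by $m$ and by the area and perimeter of $Q$ through~\eqref{LD} and~\eqref{LR}.
\end{theorem}

The bound by $\LD$ is the conjecture of~\cite{ABK}. The bound by $\LR$ follows from Lemma~\ref{Lem.scalar}(i) and the next theorem, applied with $\alpha=m+\sqrt{m^2+\LR}\geq\sqrt{\LR}$.

\begin{theorem}\label{Thm.Robin}
Let $Q$ be a quadrilateral and $R$ the rectangle with the same area $A$ and perimeter $P$. If $\alpha>0$ and $\alpha^2\geq\mu(R,\alpha)$, then $\mu(Q,\alpha)\leq\mu(R,\alpha)$.
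\end{theorem}

Letting $\alpha\to\infty$, we see that the lowest Dirichlet eigenvalue of $Q$ is at most $\pi^2(P^2-8A)/(4A^2)$, with equality for every rectangle. P\'olya's bound for convex sets~\cite{Po} is $\pi^2P^2/(4A^2)$.

\begin{proof}[Proof of Theorems~\ref{Thm.Dirac} and~\ref{Thm.Robin}]
We work in setting \textbf{(R)} or \textbf{(D)} and look for $\tilde u\neq0$ with $\En_Q[\tilde u]\leq0$. In setting \textbf{(R)}, such a function proves Theorem~\ref{Thm.Robin}. In setting \textbf{(D)}, it proves the bound by $\LD$, by Lemma~\ref{Lem.scalar}(i).

Suppose first that $2K(1/h(L/2))\leq\Lambda$. Choose the unit so that $2K(1)=\Lambda$, and take $\xi=1$. Then $h(L/2)\geq1$, $\tau\geq P/A$ by Lemma~\ref{Lem.gap}, and $Z\leq0$ by Lemma~\ref{Lem.Z}. Proposition~\ref{Prop.Robin}(i) provides $\tilde u$.

Now suppose that $2K(1/h(L/2))>\Lambda$. For each $l\in[2r_1,L]$, adapt the unit to $l$. By~\eqref{B}, $K(1)\leq K(X)<\Lambda$. So the equation $K(1)+K(1/\xi)=\Lambda$ defines $\xi>0$. This $\xi$ depends continuously on $l$ and exceeds $1$ at $l=L$. Fix the largest $l$ for which
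\begin{equation}\label{stop}
\xi\leq2\qquad\text{or}\qquad\tau r(l)\geq1 .
\end{equation}
It exists, because $r(l)=1$ when $l=2r_1$. If $l<L$, then $\xi\geq2$ and $\tau r(l)\leq1$ by continuity. Hence $\xi>1$ in any case, and hypothesis (ii) of Proposition~\ref{Prop.Robin} holds. By~\eqref{stop} and~\eqref{radii}, either $\xi\leq2$ or $r_1\leq1+\frac1{\xi+1}$. So Lemma~\ref{Lem.Z} gives $Z(r_1)\leq\delta\kappa r_1(2-r_1)$.

If~\eqref{gap} holds, then $\tau\geq P/A$, and Proposition~\ref{Prop.Robin} together with~\eqref{B} yields
\[
\En_Q[\tilde u]\leq-\delta\kappa A(X-1)(1-Y)+\delta\kappa\,\sigma_1r_1(2-r_1)\leq0 .
\]

Otherwise, by Lemma~\ref{Lem.gap}, the setting is \textbf{(D)} and $\tau<P/A<\frac54$. Then $\xi>4$, so~\eqref{stop} gives $r(l)P/A>1$. Increase $l$ until $r(l)P/A=1$ or $l=L$. The quantity $h(l/2)P/A$ does not increase in the process, so it stays below $\frac54$. Proposition~\ref{Prop.long} now gives $\lambda_1(Q)^2-m^2\leq\LD$ directly.
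\end{proof}

\end{document}
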